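# A short proof of the 2-way alternance theorems for low-rank approximations in the Chebyshev norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entrywise low-rank approximations of a matrix are often computed by alternating minimization. Morozov, Zheltkov and Osinsky showed that both the optimal approximations and the limit points of this method have a 2-way alternance of rank $r$. We derive the two statements from one extremal argument, which needs only compactness and the theorems of Gordan and Carathéodory. Unlike the original proof, it does not require the method to be well defined when restarted from the limit point. An example shows that the nondegeneracy of the limiting factors, which is built into the original definition of the alternance, cannot be omitted.

## 1. Introduction

When every entry of a matrix has to be reproduced accurately, the natural measure of error is the Chebyshev norm $\|X\|_C=\max_{i,j}|x_{ij}|$. Throughout the paper, $r\ge1$ and $A\in\mathbb R^{m\times n}$ is a matrix with $\operatorname{rank}A>r$. We consider the problem

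$$
e(U,V):=\|A-UV^T\|_C\to\min_{U\in\mathbb R^{m\times r},\ V\in\mathbb R^{n\times r}}. \tag{1}
$$

The *alternating minimization method* optimizes the two factors in turn. Its main theoretical result is due to Morozov, Zheltkov and Osinsky [1, Theorems 7 and 8]. At a nondegenerate solution of (1), and at a nondegenerate limit point of the method, the largest entries of the residual contain a configuration called a *2-way alternance of rank $r$*.

Our contribution is a short and self-contained proof of both theorems. Given the pair $(U,V)$, we consider the optimal or limiting pairs that agree with it wherever their own error is attained. Among them we choose one whose error is attained at the fewest positions, and these positions form the alternance. The signs are handled through non-negative linear relations, so determinants enter in a single line.

Section 2 compares this argument with earlier ones, and Section 3 lists the tools. Section 4 treats the approximation of one vector. Section 5 describes the method and states the theorems, and Section 6 summarizes. The theorems are proved in Appendix A. Appendix B, which the proofs do not use, verifies the example.

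## 2. Related work

For $r=1$, the alternance and its connection with alternating minimization go back to Daugavet [2]. Morozov, Smirnov and Zamarashkin [3] used this theory to construct optimal rank-1 approximations. The method was extended to arbitrary rank in [4], and the alternance in [1].

The proof in [1] is the only one for arbitrary rank that we know. It has four parts:

- an equioscillation criterion, obtained from characteristic sets and Dzyadyk's explicit formulas;
- an exchange lemma, obtained from a case analysis of signs of determinants and an induction on sign matrices;
- upper semicontinuity of the limiting error as a function of the initial point;
- a restart of the method from the limit point, followed by a transfer of the alternance back along the new run.

Its two appendices contain ten lemmas. Here the first two parts are replaced by Theorem 1 and the last two by Lemma 2. No result of [1]–[4] is used.

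Several ingredients are borrowed. The observation that an update which preserves the error can only shrink the set of extremal positions is taken from [1] and has its origin in the rank-1 theory [2, 3]. Theorem 1 is classical in substance. It combines the convex-hull characterization of best approximations, Haar's uniqueness theorem and Stiefel's exchange theorem (see Cheney [5]), and we prove it in full. Passing to the limit in one step of an algorithm, as in Lemma 1, is a standard device of convergence theory (see Zangwill [6]). What we add is the extremal argument of Lemma 2, which covers both theorems and tolerates degenerate intermediate factors, and the example in Proposition 1.

## 3. Preliminaries

We follow the notation of [1]. The $i$-th row of a matrix $X$, written as a column vector, is $x^i$, and the $j$-th column of $A$ is $a_j$. For an increasing tuple of indices $J$, the matrix $X(J)$ consists of the corresponding rows of $X$. We say that the signs of a sequence *alternate* if its terms are non-zero and neighboring terms have opposite signs.

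For $X\in\mathbb R^{(r+1)\times r}$, let $D_k(X)$ be the determinant of $X$ with row $k$ deleted. Expanding a determinant with a repeated column gives

$$
\sum_{k=1}^{r+1}(-1)^kD_k(X)\,x^k=0. \tag{2}
$$

If $\operatorname{rank}X=r$, every linear relation among the rows of $X$ is a multiple of (2).

**Definition 1.** A matrix with $r$ columns and at least $r$ rows is *Chebyshev* if any $r$ of its rows are linearly independent.

We use two textbook facts about a finite family of vectors $z_j\in\mathbb R^r$ (see [7, Chapter 7]).

- **Gordan's theorem.** If no vector $d$ satisfies $z_j^Td>0$ for all $j$, then $\sum_j\lambda_jz_j=0$ for some $\lambda_j\ge0$, not all zero.
- **Carathéodory's theorem.** Every non-negative combination of the $z_j$ is a non-negative combination of at most $r$ of them.

For $Y\in\mathbb R^{n\times r}$ and $a\in\mathbb R^n$, the problem

$$
\|a-Yx\|_\infty\to\min_{x\in\mathbb R^r} \tag{3}
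$$

always has a solution, since the distance to a subspace is attained.

**Lemma 1.** *Let $Y_s\to Y$, where $\operatorname{rank}Y=r$, and let $x_s$ solve (3) for the matrix $Y_s$. Then the sequence $x_s$ is bounded, and all its limit points solve (3) for $Y$.*

*Proof.* For every $x$ we have $\|a-Y_sx_s\|_\infty\le\|a-Y_sx\|_\infty$. The choice $x=0$ gives $\|Y_sx_s\|_\infty\le2\|a\|_\infty$. The smallest singular value of $Y_s$ has a positive limit, so $x_s$ is bounded. It remains to pass to the limit in the first inequality. ∎

## 4. Equioscillation theorem

We need a version of equioscillation in which one of the points is prescribed, and in which independence is assumed only for the rows where the error is attained.

**Theorem 1.** *Let $\hat x$ solve (3), let $w=a-Y\hat x\ne0$, and put $K=\{j:|w_j|=\|w\|_\infty\}$. Suppose that any $r$ or fewer of the rows $y^j$, $j\in K$, are linearly independent. Then:*

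1. *$\operatorname{rank}Y=r$, and $\hat x$ is the only solution of (3);*
2. *every $p\in K$ belongs to a tuple $J=(j_1<\dots<j_{r+1})$ of elements of $K$ such that the signs of $w_{j_k}D_k(Y(J))$, $k=1,\dots,r+1$, alternate.*

*Proof.* Put $z_j=w_jy^j$ for $j\in K$. By assumption, a non-trivial linear relation among these vectors has at least $r+1$ non-zero coefficients.

If $z_j^Td>0$ for all $j\in K$, then $\hat x+\varepsilon d$ has a smaller error than $\hat x$ for small $\varepsilon>0$. This is impossible, so Gordan's theorem gives a non-trivial relation

$$
\sum_{j\in L}\lambda_jz_j=0,\qquad L\subset K,\quad\lambda_j>0. \tag{4}
$$

Here $|L|\ge r+1$, so the vectors $z_j$, $j\in L$, span $\mathbb R^r$. In particular, $\operatorname{rank}Y=r$.

If $\hat x+d$ is a solution, then $|w_j-(y^j)^Td|\le|w_j|$ for $j\in L$, and therefore $z_j^Td\ge0$. By (4) all these numbers vanish, so $d=0$.

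Now let $p\in K$. Write $-z_p$ as a linear combination of the $z_j$, $j\in L$, and add a large multiple of (4) to make the coefficients non-negative. By Carathéodory's theorem, at most $r$ terms are needed. Moving $z_p$ to the other side gives a relation $\sum_j\mu_jz_j=0$ with all $\mu_j\ge0$, with $\mu_p>0$, and with at most $r+1$ non-zero coefficients. Its support $J$ must then have exactly $r+1$ elements. By (2), $\mu_{j_k}w_{j_k}=c(-1)^kD_k(Y(J))$ for some $c\ne0$. Hence

$$
w_{j_k}D_k(Y(J))=(-1)^k\mu_{j_k}w_{j_k}^2/c,
$$

and the signs alternate. ∎

In particular, (3) has a unique solution whenever $Y$ is Chebyshev. For $w=0$ this follows from $\operatorname{rank}Y=r$.

## 5. Alternating minimization method

### 5.1. Method description

Let $X\in\mathbb R^{m\times r}$ and $Y\in\mathbb R^{n\times r}$. We call $X$ a *best response* to $Y$ if each row $x^i$ minimizes $\|a^i-Yx\|_\infty$ over $x$. In that case $e(X,Y)\le e(Z,Y)$ for all $Z$. Symmetrically, $Y$ is a best response to $X$ if each $y^j$ minimizes $\|a_j-Xy\|_\infty$ over $y$.

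Chebyshev matrices $V\in\mathbb R^{n\times r}$ and $U\in\mathbb R^{m\times r}$ have unique best responses, denoted by $\phi(A,V)$ and $\psi(A,U)$. Starting from a Chebyshev matrix $V^{(0)}$, the method computes

$$
U^{(t)}=\phi(A,V^{(t-1)}),\qquad V^{(t)}=\psi(A,U^{(t)}),\qquad t=1,2,\dots
$$

It is called *correct* if all these matrices are Chebyshev. By construction,

$$
e(U^{(1)},V^{(0)})\ge e(U^{(1)},V^{(1)})\ge e(U^{(2)},V^{(1)})\ge\cdots. \tag{5}
$$

### 5.2. Rank-$r$ alternance

For a pair $(U,V)$ put $G=A-UV^T$ and $S(A,U,V)=\{(i,j):|g_{ij}|=\|G\|_C\}$.

**Definition 2** ([1]). The triple $(A,U,V)$ has a *2-way alternance of rank $r$* if there is a non-empty set $\mathcal A\subset S(A,U,V)$ such that every $(i,j)\in\mathcal A$ satisfies two conditions.

- *Row condition.* There is a tuple $J=(j_1<\dots<j_{r+1})$ containing $j$ such that $\{i\}\times J\subset\mathcal A$ and the signs of $g_{ij_k}D_k(V(J))$, $k=1,\dots,r+1$, alternate.
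- *Column condition.* There is a tuple $I=(i_1<\dots<i_{r+1})$ containing $i$ such that $I\times\{j\}\subset\mathcal A$ and the signs of $g_{i_kj}D_k(U(I))$, $k=1,\dots,r+1$, alternate.

The next two statements are Theorems 7 and 8 of [1].

**Theorem 2.** *Let $(\hat U,\hat V)$ solve (1). Suppose that $\hat V$ is Chebyshev and that the method started from $\hat V$ is correct. Then $(A,\hat U,\hat V)$ has a 2-way alternance of rank $r$.*

**Theorem 3.** *Suppose that the method started from a Chebyshev matrix $V^{(0)}$ is correct, and let $\Xi$ be a limit point of $\Xi_t=V^{(t)}/\|V^{(t)}\|_C$. If the factors $\Xi$ and $\phi(A,\Xi)$ are Chebyshev, then $(A,\phi(A,\Xi),\Xi)$ has a 2-way alternance of rank $r$.*

The condition on $\phi(A,\Xi)$ is implicit in [1, Theorem 8], because the alternance is defined there only for Chebyshev factors. Theorem 3 thus covers every case in which that conclusion is defined. The proof in [1] uses a stronger condition, namely that *all* iterates of the method restarted from $\Xi$ are Chebyshev; $\phi(A,\Xi)$ is the first of them. We write the condition out because the theorem is false without it.

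**Proposition 1.** *For $r=2$ there exist a matrix $A\in\mathbb R^{6\times6}$ of rank $4$ and a correct run of the method such that every limit point $\Xi$ of $\Xi_t$ is Chebyshev, but $\phi(A,\Xi)$ is not Chebyshev and $(A,\phi(A,\Xi),\Xi)$ does not satisfy Definition 2.*

The proofs of Theorems 2 and 3 are in Appendix A, and that of Proposition 1 is in Appendix B.

## 6. Conclusion

Both alternance theorems follow from one property of sets of pairs that are closed under best responses. The set of all pairs gives the necessary condition of optimality, and the set of rescaled iterates gives the statement on limit points. The argument also shows how little correctness of the method matters. Theorem 2 uses it only to know that $\phi(A,\hat V)$ is Chebyshev, and Theorem 3 only to define the sequence $\Xi_t$.

## References

1. S. Morozov, D. Zheltkov, A. Osinsky. Accelerated alternating minimization algorithm for low-rank approximations in the Chebyshev norm. arXiv:2410.05247.
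2. V. A. Daugavet. The uniform approximation of a function of two variables that is given in tabular form by a product of functions of one variable. *Zh. Vychisl. Mat. Mat. Fiz.* 1971;11(2):289–303.
3. S. Morozov, M. Smirnov, N. Zamarashkin. On the optimal rank-1 approximation of matrices in the Chebyshev norm. *Linear Algebra Appl.* 2023; arXiv:2212.01438.
4. N. L. Zamarashkin, S. V. Morozov, E. E. Tyrtyshnikov. On the best approximation algorithm by low-rank matrices in Chebyshev's norm. *Comput. Math. Math. Phys.* 2022; arXiv:2201.12301.
5. E. W. Cheney. *Introduction to Approximation Theory.* McGraw-Hill; 1966.
6. W. I. Zangwill. *Nonlinear Programming: A Unified Approach.* Prentice-Hall; 1969.
7. A. Schrijver. *Theory of Linear and Integer Programming.* Wiley; 1986.

## Appendix A. Proof of Theorem 2 and Theorem 3

Call a set $\mathcal F\subset\mathbb R^{m\times r}\times\mathbb R^{n\times r}$ *invariant* if, together with each pair $(X,Y)$, it contains pairs $(X',Y)$ and $(X,Y')$, where $X'$ is a best response to $Y$ and $Y'$ is a best response to $X$. The closure of $\mathcal F$ is denoted by $\overline{\mathcal F}$.

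**Lemma 2.** *Let $\mathcal F$ be invariant and $E=\inf_{\mathcal F}e$. If $U$ and $V$ are Chebyshev, $(U,V)\in\overline{\mathcal F}$ and $e(U,V)=E$, then $(A,U,V)$ has a 2-way alternance of rank $r$.*

*Proof.* Since $\operatorname{rank}A>r$, we have $E=e(U,V)>0$. Call a pair $(X,Y)\in\overline{\mathcal F}$ *admissible* if $e(X,Y)=E$ and

$$
x^i=u^i,\quad y^j=v^j\qquad\text{for all }(i,j)\in S(A,X,Y). \tag{6}
$$

The pair $(U,V)$ is admissible. Choose an admissible pair $(X,Y)$ for which the non-empty set $\mathcal A=S(A,X,Y)$ has the fewest elements. By (6), the matrices $A-XY^T$ and $A-UV^T$ agree on $\mathcal A$, so $\mathcal A\subset S(A,U,V)$. The hypotheses and the choice of $(X,Y)$ are symmetric under transposition, so it suffices to verify the row condition on $\mathcal A$.

For every $i$ we have $\min_x\|a^i-Yx\|_\infty\le\|a^i-Yx^i\|_\infty\le E$. Call row $i$ *tight* if this minimum equals $E$. For a tight row, $x^i$ is a minimizer, and its error is attained exactly on $K=\{j:(i,j)\in\mathcal A\}$. By (6), the rows $y^j$, $j\in K$, are the corresponding rows of the Chebyshev matrix $V$, so Theorem 1 applies. It shows that $\operatorname{rank}Y=r$, that $x^i$ is the only minimizer, and that the row condition holds at every position of $\mathcal A$ in row $i$. It remains to prove that all rows meeting $\mathcal A$ are tight.

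Take pairs $(X_s,Y_s)\in\mathcal F$ converging to $(X,Y)$, and best responses $X'_s$ to $Y_s$ with $(X'_s,Y_s)\in\mathcal F$. If $Z$ is any best response to $Y$, then

$$
E\le e(X'_s,Y_s)\le e(Z,Y_s)\longrightarrow e(Z,Y)=\max_i\min_x\|a^i-Yx\|_\infty .
$$

Hence some row is tight, and so $\operatorname{rank}Y=r$. By Lemma 1, applied to each row, a subsequence of $X'_s$ converges to a best response $X'$ to $Y$. In particular, $(X',Y)\in\overline{\mathcal F}$.

In the tight rows, $X'$ coincides with $X$ by uniqueness. In all other rows, the error of $(X',Y)$ is less than $E$. Thus $e(X',Y)=E$, the set $S(A,X',Y)$ is the part of $\mathcal A$ lying in tight rows, and $(X',Y)$ inherits (6). So $(X',Y)$ is admissible, and by minimality this part is the whole of $\mathcal A$. ∎

*Proof of Theorem 2.* The set $\mathcal F$ of all pairs is invariant, and $E=e(\hat U,\hat V)$. The matrix $U=\phi(A,\hat V)$ is Chebyshev by correctness, and $e(U,\hat V)=E$. Lemma 2 gives an alternance $\mathcal A$ for $(A,U,\hat V)$.

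If row $i$ meets $\mathcal A$, then $\|a^i-\hat V\hat u^i\|_\infty\le E=\|a^i-\hat Vu^i\|_\infty$, so $\hat u^i=u^i$ by uniqueness. Apart from the value $E$, Definition 2 involves only these rows of the first factor. Therefore $\mathcal A$ is also an alternance for $(A,\hat U,\hat V)$. ∎

*Proof of Theorem 3.* Let $\mathcal F$ consist of the pairs

$$
(cU^{(t)},\,V^{(t-1)}/c)\quad\text{and}\quad(cU^{(t)},\,V^{(t)}/c),\qquad t\ge1,\ c>0.
$$

Dividing a factor by $c$ multiplies its best response by $c$, so $\mathcal F$ is invariant. The number $E=\inf_{\mathcal F}e$ is the limit of the sequence (5).

The choice $c=\|V^{(t)}\|_C$ shows that $(\phi(A,\Xi_t),\Xi_t)$ belongs to $\mathcal F$ and has error $e(U^{(t+1)},V^{(t)})$, which tends to $E$. Along a subsequence with $\Xi_t\to\Xi$, Lemma 1 and uniqueness give $\phi(A,\Xi_t)\to\phi(A,\Xi)$. Hence $(\phi(A,\Xi),\Xi)$ lies in $\overline{\mathcal F}$ and has error $E$, and Lemma 2 applies. ∎

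## Appendix B. Proof of Proposition 1

Let $\mathbf 1=(1,1,1)^T$, $b=(1,3,9)^T$ and $P=\mathbf 1b^T$. For $x,y\in\mathbb R^3$ put

$$
Q=\begin{bmatrix}1&2&0\\0&1&2\\2&0&1\end{bmatrix},\qquad
A=\begin{bmatrix}P+Q&P-Q\\P-Q&P+Q\end{bmatrix},\qquad
M(x,y)=\begin{bmatrix}x&y\\x&-y\end{bmatrix}\in\mathbb R^{6\times2}.
$$

Then $\operatorname{rank}A=\operatorname{rank}P+\operatorname{rank}Q=4$. For positive $x$ and $y$, the matrix $M(x,y)$ is Chebyshev exactly when the three ratios $y_i/x_i$ are distinct.

Let $y$ be positive with $\max_iy_i\le2\min_iy_i$. Then $M(b,y)$ is Chebyshev. Define $T(y)\in\mathbb R^3$ by $T(y)_i=2/(y_1+y_2+y_3-y_i)$. We claim that $M(\mathbf 1,T(y))$ is a best response to $M(b,y)$.

For $i\le3$, the coefficients $(\alpha,\beta)$ approximate row $i$ of $A$ with error

$$
\max_j\big(|1-\alpha|\,b_j+|q_{ij}-\beta y_j|\big),
$$

so $\alpha=1$ is optimal. Let $j$ and $k$ be the indices with $q_{ij}=2$ and $q_{ik}=0$. For $\beta=2/(y_j+y_k)$, the residuals at $j$ and $k$ are $\beta y_k$ and $-\beta y_k$. The residual at $i$ has modulus $\beta|y_j+y_k-2y_i|/2\le\beta y_k$. Any change of $\beta$ increases the modulus of one of the first two residuals, so $\beta=T(y)_i$ is optimal. For row $i+3$ only the sign of $\beta$ changes, which proves the claim. The same computation for the columns shows that $M(b,T(y))$ is a best response to $M(\mathbf 1,y)$.

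If $y_1<y_2<y_3$, the components of $T(y)$ are also strictly increasing, and

$$
\frac{T(y)_3}{T(y)_1}-1=\frac{y_3-y_1}{y_1+y_2}\le\frac12\left(\frac{y_3}{y_1}-1\right). \tag{7}
$$

Take $y^{(0)}=(2,3,4)^T$ and $y^{(k+1)}=T(y^{(k)})$. Each of these vectors has distinct positive components, with ratios at most $2$. The method started from $M(b,y^{(0)})$ is therefore correct, with

$$
U^{(t)}=M(\mathbf 1,y^{(2t-1)}),\qquad V^{(t)}=M(b,y^{(2t)}).
$$

The map $T$ sends each of the cubes $[2,4]^3$ and $[1/4,1/2]^3$ into the other, so $\|V^{(t)}\|_C=9$. By (7), every limit point has the form $\Xi=M(b,c\mathbf 1)/9$ with $2\le c\le4$, and this matrix is Chebyshev. However, $U=\phi(A,\Xi)=9M(\mathbf 1,\mathbf 1/c)$ has only two distinct rows. For every triple $I$, one of the determinants $D_k(U(I))$ vanishes, so the column condition fails at every position. ∎
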